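# EXACT EFFICIENCY OF JACKKNIFED KERNEL ESTIMATES OF ANALYTIC DENSITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

A jackknifed density estimate is formed from kernel estimates at several bandwidths. We determine how accurate it can be at a point when the density is bounded and analytic in a strip. Let $m$ nonrandom bandwidths be used with $n$ observations, where $m/\log n\to\lambda$. For kernels proportional to $(1-|x|^a)_+^p$, with $a\ge1$ and $p=0,1,2,\dots$, the best minimax efficiency of any measurable function of the $m$ estimates tends to $\prod_{j\ge1}\tanh^2(\pi^2j\lambda)$. An explicit linear combination attains this limit. We also find the exact asymptotic minimax risk of linear estimates whose weight function changes sign at most $2m-2$ times, when $m\to\infty$ and $m=O(\log n)$.

*Keywords and Phrases:* generalized jackknife, number of bandwidths, minimax lower bounds, sign changes, theta functions.

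## 1. Introduction

Schucany and Sommers (1977) reduced the bias of a kernel density estimate by combining it with a second one. Rustagi and Dynin obtained such a combination from pseudovalues, using one kernel and two bandwidths, and considered the best ratio of the bandwidths. One may also use more bandwidths, as in Jones and Foster (1993), or combine the estimates nonlinearly, as in Terrell and Scott (1980). We ask how far these devices can go. The density is taken to be analytic, so that any loss is due to the method and not to a shortage of derivatives.

The two extremes of the problem are well understood. A fixed number of sign changes limits the order of a kernel; see Butzer, Nessel and Scherer (1967). Kernels of fixed order with the fewest sign changes were optimized by Gasser, Müller and Mammitzsch (1985). With no restriction on the estimate, the minimax risk over analytic classes has order $(\log n)/n$ and its constant is known; see Golubev and Levit (1996) and Belitser (1998). We know of no earlier sharp bound for a growing number of bandwidths, or for arbitrary nonlinear combinations of kernel estimates.

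We show that, for a family which includes the uniform, triangular, Epanechnikov, biweight and tricube kernels, the best function of $m\sim\lambda\log n$ kernel estimates with nonrandom bandwidths has asymptotic minimax efficiency

$$e(\lambda)=\prod_{j=1}^\infty\tanh^2(\pi^2j\lambda).\tag{1.1}$$

For these kernels, therefore, the minimax rate requires of the order of $\log n$ bandwidths, and the minimax constant is attainable if and only if $m/\log n\to\infty$. For the normal and Laplace kernels we prove only that linear combinations cannot exceed (1.1).

Section 3 gives the lower bound for linear estimates, Section 4 the matching constructions, and Section 5 the extension to nonlinear estimates. The proofs use elliptic functions. These are familiar in the optimal recovery of analytic functions (Osipenko, 2000), and were applied to interpolation in regression by Levit (2016).

## 2. Jackknife Estimates with Several Bandwidths

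Let $X_1,\dots,X_n$ be independent with density $f$. We estimate $f(0)$. Put $K_h(x)=h^{-1}K(x/h)$ and $f_{nh}=n^{-1}\sum_iK_h(X_i)$. The kernel is a probability density of one of the following types, where $a\ge1$:

(i) $K(x)\propto(1-|x|^a)^p$ for $|x|\le1$ and $K(x)=0$ otherwise, with $p\in\{0,1,2,\dots\}$;

(ii) $K(x)\propto\exp(-|x|^a)$.

A *jackknife estimate with $m$ bandwidths* is any statistic

$$\Psi(f_{nh_1},\dots,f_{nh_m}),\tag{2.1}$$

where the Borel function $\Psi$ and the nonrandom bandwidths may depend on $n$ and on the class of densities. It is *linear* if it equals $\sum_jc_jf_{nh_j}$. It then has the form

$$T_L=\frac1n\sum_{i=1}^nL(X_i)\tag{2.2}$$

with $L=\sum_jc_jK_{h_j}$. Since the average of the leave-one-out estimates at a given bandwidth is the full estimate at that bandwidth, the estimate of Rustagi and Dynin is linear with $m=2$.

We say that $L$ has *at most $s$ sign changes* if $\pm L(x)\prod_j(x-t_j)\ge0$ almost everywhere, for some choice of sign and of at most $s$ real numbers $t_j$. For both types of kernel, $\sum_jc_jK_{h_j}$ has at most $2m-2$ sign changes. To see this, regard it as a function of $|x|^a$ on $(0,\infty)$. In case (ii) it is a sum of $m$ exponentials and has at most $m-1$ sign changes. In case (i) its $p$th derivative is a step function with at most $m-1$ sign changes, and a function vanishing near infinity has no more sign changes than its derivative.

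Fix $\gamma,M>0$ and let $S=\{z:|\operatorname{Im}z|<\gamma\}$. Let $\mathcal H$ be the real space of bounded analytic functions on $S$ which are real on the real line, with supremum norm $\|\cdot\|_S$. Let $\mathcal A$ be the set of probability densities $f\in\mathcal H$ with $\|f\|_S\le M$. Define

$$R(T)=\sup_{f\in\mathcal A}E_f\{T-f(0)\}^2,\qquad f^*=\sup_{f\in\mathcal A}f(0),\qquad r_n=\frac{f^*\log n}{2\pi\gamma n}.$$

By translation invariance, every $f\in\mathcal A$ satisfies $f\le f^*$ on the line. Hence $\operatorname{Var}T_L\le n^{-1}f^*\int L^2$. The unrestricted minimax risk is asymptotic to $r_n$, as we verify for this class in Section 5. We call $r_n/R(T)$ the *efficiency* of $T$.

For $0<q<1$ put

$$\Theta(q)=\Big(\sum_{j\in\mathbb Z}q^{(j+1/2)^2}\Big)^2 .$$

The function $q^{-1/2}\Theta(q)$ extends continuously to $[0,1)$ and is at least 4. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$, and $\mathbf K',\mathbf E'$ those of modulus $(1-k^2)^{1/2}$. Choose $k$ so that $q=\exp(-\pi\mathbf K'/\mathbf K)$. We use the classical identities (Whittaker and Watson, 1927, Chapters 21 and 22)

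$$\Theta(q)=\frac{2k\mathbf K}{\pi},\qquad \mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\frac\pi2,\qquad \frac{\Theta(\exp\{-1/(2\lambda)\})}{2\pi\lambda}=e(\lambda).\tag{2.3}$$

The last follows from Jacobi's imaginary transformation and the product $\sum_{j\in\mathbb Z}(-1)^jx^{j^2}=\prod_{j\ge1}(1-x^j)/(1+x^j)$ at $x=\exp(-2\pi^2\lambda)$. The function $e$ increases continuously from $e(0)=0$ to $e(\infty)=1$.

Finally, let

$$q_0=n^{-2/(4m+1)},\qquad r_{n,m}=\frac{f^*m}{\gamma n\,\Theta(q_0)}.\tag{2.4}$$

If $m=O(\log n)$, then $q_0$ stays away from 1 and $r_{n,m}\asymp mq_0^{2m}=mn^{-4m/(4m+1)}$. If $m/\log n\to\lambda\in(0,\infty)$, then $r_n/r_{n,m}\to e(\lambda)$.

A change of scale multiplies $R$, $r_n$ and $r_{n,m}$ by the same factor. We therefore take $\gamma=\pi/2$ in all proofs. The letters $c,C$ denote positive constants which may change from line to line.

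## 3. Lower Bounds for Linear Estimates

The following inequality gives the variance that must be paid for a small bias when few sign changes are allowed. No moment conditions or symmetry are assumed.

**Theorem 3.1.** *Let $\gamma=\pi/2$. There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge2$, let the real function $L\in L^1\cap L^2$ have at most $d-2$ sign changes, and suppose that, for some $\varepsilon>0$,*

$$\Big|\int Lg-g(0)\Big|\le\varepsilon\|g\|_S\qquad\text{for all }g\in\mathcal H.\tag{3.1}$$

*Then, for every $q\in(0,1)$ such that $d^{C_0}\varepsilon\le q^{d/2}$,*

$$\int L^2\ge\frac{d}{\pi\Theta(q)} .$$

**Proof:** All constants in this proof are absolute. Note that $d\varepsilon\le1$, and put $\ell=\log(1/\varepsilon)$. Inequality (3.1) extends to all bounded analytic $g$ on $S$: multiply $g$ by a constant of modulus one so that $\int Lg-g(0)$ is real, and apply (3.1) to $\{g(z)+\overline{g(\bar z)}\}/2$.

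*Step 1. A bound on the Cauchy transform.* Let

$$B(z)=\pm\prod_j\tanh\frac{z-t_j}2,$$

where the $t_j$ are the points of sign change together with two copies of 0, and the sign makes $BL\ge0$. There are at most $d$ factors. On the closed strip $|B|\le1$ and $|B'|\le d$, and on its boundary $|B|=1$. By (3.1), $\int|BL|\le\varepsilon$.

For $\operatorname{Im}z>0$ define

$$\mathcal C(z)=\int\frac{L(x)}{z-x}\,dx,\qquad F(z)=1-z\,\mathcal C(z),\qquad G(z)=\frac1\varepsilon\int\frac{B(x)L(x)}{z-x}\,dx .$$

The functions $\mathcal C$ and $G$ belong to the Hardy space $H^2$ of the half-plane. The Hilbert transform is an isometry of $L^2$ and is of weak type $(1,1)$ (Garnett, 1981, Chapter III). So the boundary values satisfy

$$\int\frac{|F(x)-1|^2}{x^2}\,dx=2\pi^2\int L^2,\qquad \operatorname{meas}\{x:|G(x)|>s\}\le C/s.\tag{3.2}$$

For $0<\operatorname{Im}z\le\pi/2$, the function $g(x)=\{B(z)-B(x)\}/(z-x)$ has $\|g\|_S\le d$, and

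$$z\Big\{\int Lg-g(0)\Big\}=-B(z)F(z)-\varepsilon zG(z).$$

Therefore

$$|B(z)F(z)|\le\varepsilon|z|\{d+|G(z)|\}.\tag{3.3}$$

This also holds almost everywhere on the real line. On the line $\operatorname{Im}z=\pi/2$, where $|G|\le2/\pi$, it gives $|F(z)|\le2d\varepsilon|z|$.

*Step 2. Jensen's inequality.* We combine Jensen's inequality with a quadratic identity to obtain a nonnegative integrand, in the manner of the sum rules of Killip and Simon (2003).

Let $\omega_y$ be the harmonic measure of $S^+=\{0<\operatorname{Im}z<\pi/2\}$ at $iy$. The measure $2\pi\omega_y/\sin2y$ has density $(\sinh^2x+\sin^2y)^{-1}$ on the lower edge and $(\cosh^2x-\sin^2y)^{-1}$ on the upper edge. We have

$$\int F\,d\omega_y=F(iy),\qquad \int\log|F|\,d\omega_y\ge\log|F(iy)|.$$

Indeed, both statements hold for the functions $1-z\,\mathcal C(z+i\tau)$, which are analytic on the closed strip and grow at most linearly. These functions tend to $F$ in $L^2(\omega_y)$ as $\tau\downarrow0$.

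Also $|F(iy)-1|\le(\pi y\int L^2)^{1/2}\to0$ as $y\downarrow0$. With $\psi(s)=s-1-\log s\ge0$, it follows for small $y$ that

$$\int|F-1|^2d\omega_y\ge\int|F|^2d\omega_y-|F(iy)|^2\ge|F(iy)|^2\int\psi\Big(\frac{|F|^2}{|F(iy)|^2}\Big)d\omega_y .$$

Multiply by $2\pi/\sin2y$ and let $y\downarrow0$. On the left use (3.2) and the bound for $F$ on the upper edge. On the right use Fatou's lemma. This gives

$$2\pi^2\int L^2+C\ge\int\frac{\psi(|F(x)|^2)}{\sinh^2x}\,dx+\int\frac{\psi(|F(x+i\pi/2)|^2)}{\cosh^2x}\,dx .$$

Since $\psi\ge0$, we may replace $\sinh^{-2}x$ by any bounded $w$ with $0\le w(x)\le\sinh^{-2}x$. We then use $\psi(s)\ge-1-\log s$ and (3.3), obtaining

$$\pi^2\int L^2\ge\Big(2+\int w\Big)\ell+\int w\log|B|-\int w\Big[\tfrac12+\log\{|x|(d+|G|)\}\Big]-C\log d.\tag{3.4}$$

*Step 3. Choice of the weight.* Let $k$ be the modulus belonging to $q$, and let $\kappa=k(1-k^2)^{-1/2}$. On $S^+$ define, with the principal square root,

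$$W(z)=\frac{1-(1-\kappa^{-2}\sinh^2z)^{1/2}}{\sinh^2z}.$$

Since $\sinh$ maps $S^+$ into the upper half-plane, $W$ is analytic there. It is Hölder continuous on the closure, is $O(e^{-|\operatorname{Re}z|})$, and is real on the upper edge. Take $w=\operatorname{Re}W$ on the real line. Then

$$0\le w(x)\le\min(\sinh^{-2}x,\kappa^{-2})\le\min(x^{-2},k^{-2}).$$

Moving the line of integration to the upper edge and putting $y=\tanh x$, we find

$$2+\int w=\int\frac{(1+\kappa^{-2}\cosh^2x)^{1/2}}{\cosh^2x}\,dx=\frac1k\int_{-1}^1\Big(\frac{1-k^2y^2}{1-y^2}\Big)^{1/2}dy=\frac{2\mathbf E}k .\tag{3.5}$$

Next let $U(t)=\int w(x)\log\coth(|x-t|/2)\,dx$. This function is even and vanishes at infinity. Integrate $W(z)/\sinh(z-t)$ around $S^+$, indenting at $t$, and take real parts. The contribution of the upper edge is purely imaginary, so

$$U'(t)=\text{p.v.}\int\frac{w(x)}{\sinh(x-t)}\,dx=-\pi\operatorname{Im}W(t).$$

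This is zero when $|\sinh t|\le\kappa$. When $\sinh t>\kappa$ it equals $-\pi(\kappa^{-2}\sinh^2t-1)^{1/2}/\sinh^2t$. Hence

$$\max_tU(t)=\frac\pi k\int_k^1\Big(\frac{y^2-k^2}{1-y^2}\Big)^{1/2}\frac{dy}{y^2}=\frac{\pi(\mathbf K'-\mathbf E')}k,$$

where the last step uses $y=k\{1-(1-k^2)\sin^2\phi\}^{-1/2}$. Wherever the sign changes lie, we therefore have

$$\int w\log|B|=-\sum_jU(t_j)\ge-\frac{\pi d(\mathbf K'-\mathbf E')}k.\tag{3.6}$$

The square bracket in (3.4) is at most $C\log d+\log^+(|x|/k)+\log^+(k|G|)$. We have $\int w\le\pi/k$ and $\int w\log^+(|x|/k)\le2/k$. By (3.2),

$$\int w\log^+(k|G|)\le k^{-2}\int_1^\infty Cks^{-2}\,ds=C/k .$$

Inserting these bounds, (3.5) and (3.6) in (3.4) gives

$$\pi^2k\int L^2\ge2\mathbf E\ell-\pi d(\mathbf K'-\mathbf E')-C\log d .$$

By hypothesis $\ell\ge\pi d\mathbf K'/(2\mathbf K)+C_0\log d$, and $\mathbf E\ge1$. If $2C_0\ge C$, the second identity in (2.3) shows that the right side is at least $\pi^2d/(2\mathbf K)$. The first identity completes the proof. ∎

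To apply the theorem to densities we need a family of perturbations.

**Lemma 3.2.** *For $0<\eta<1$ there are an even $f_0\in\mathcal A$ and a function $\chi(x)=\exp(-bx^2)$, $b>0$, such that*

$$f_0(x)\ge c/(1+x^2),\qquad f_0(x)\ge(1-\eta)f^*\chi(x)^2 .$$

*For $g\in\mathcal H$ put $\dot g=\chi g-f_0\int\chi g$. Then $|\dot g|\le C\|g\|_Sf_0$ on the line, and $f_0+t\dot g\in\mathcal A$ whenever $|t|\,\|g\|_S\le c$.*

**Proof:** By symmetrization, choose an even $f\in\mathcal A$ with $f(0)>(1-\eta/2)f^*$. Let $\phi$ be a centered Cauchy density whose scale is so large that $\|\phi\|_S<M$. Put $f_0=(1-\eta/2)f+(\eta/2)\phi$. Then $\|f_0\|_S<M$ and $f_0(0)>(1-\eta)f^*$. The first inequality is clear, and the second holds for large $b$. The remaining assertions follow from $\chi\le Cf_0$, $\|\chi\|_S<\infty$ and $\int\dot g=0$. ∎

**Theorem 3.3.** *Let $L=L_n$ be any measurable function with at most $2m-2$ sign changes.*

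*(a) If $m\to\infty$ and $m=O(\log n)$, then $R(T_L)\ge\{1-o(1)\}r_{n,m}$.*

*(b) If $m$ is fixed, then $\liminf n^{4m/(4m+1)}R(T_L)>0$.*

**Proof:** We may suppose that $R=R(T_L)\le r_{n,m}\le Cmq_0^{2m}$. Fix $\eta$ and take $f_0,\chi$ from Lemma 3.2. The variance at $f_0$ gives

$$(1-\eta)f^*\int(L\chi)^2\le\int L^2f_0\le nR+O(1).$$

Also $L\chi\in L^1$, since $\chi\le Cf_0$. The bias $\int Lf-f(0)$ is linear in $f$ and has modulus at most $R^{1/2}$ on $\mathcal A$. Applying this at $f_0$ and at $f_0+t\dot g$ shows that $L\chi$ satisfies (3.1) with $\varepsilon=Cm^{1/2}q_0^m$.

Use Theorem 3.1 with $d=2m$ and $q=(Cm^{C_0+1/2})^{1/m}q_0$. In case (a), $q/q_0\to1$, so $q<1$ for large $n$ and $\Theta(q)\sim\Theta(q_0)$. Hence

$$nR+O(1)\ge(1-\eta)f^*\frac{2m}{\pi\Theta(q)}=\{1-\eta-o(1)\}\,nr_{n,m}.$$

Since $nr_{n,m}\to\infty$ and $\eta$ is arbitrary, (a) follows. In case (b), $q\le Cq_0\to0$ and $\Theta(q)\le C\Theta(q_0)$, and the same argument applies. ∎

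**Corollary.** *If $K$ is of type (i) or (ii) and $m/\log n\to\lambda<\infty$, every sequence of linear jackknife estimates with $m$ bandwidths satisfies $\limsup r_n/R\le e(\lambda)$.*

For $\lambda>0$ this is part (a). For $\lambda=0$, add bandwidths with zero weights.

**Remark:** With these kernels, part (b) shows that no choice of bandwidths takes the estimate of Rustagi and Dynin below the order $n^{-8/9}$ on $\mathcal A$. The same holds for the one-sided uniform and exponential kernels in their examples, for which a combination of $m$ bandwidths has at most $m-1$ sign changes.

## 4. Estimates Attaining the Bounds

We use a classical conformal change of variable, which Hale and Trefethen (2008) applied to quadrature. For $0<q<1$ and its modulus $k$, put

$$\xi(\theta)=\operatorname{artanh}\{k\operatorname{sn}(\mathbf K\theta/\pi)\}.$$

In the strip $|\operatorname{Im}u|<\mathbf K'$, the function $\operatorname{sn}u$ is analytic and omits the real values of modulus at least $1/k$. Thus $\xi$ maps the strip $|\operatorname{Im}\theta|<\log(1/q)$ into $S$. It is odd, and $\xi(\theta+2\pi)=-\xi(\theta)$. For even $g\in\mathcal H$, the function $g\circ\xi$ is therefore periodic, and

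$$g(\xi(\theta))=\sum_{l\ge0}\alpha_l\cos l\theta,\qquad|\alpha_l|\le2\|g\|_Sq^l,\qquad g(0)=\sum_l\alpha_l.\tag{4.1}$$

On $[-\pi,\pi]$ we have $\xi'(\theta)=\frac12\Theta(q)\operatorname{sn}\{\mathbf K(1-|\theta|/\pi)\}$. Since $\operatorname{sn}$ is concave on $[0,\mathbf K]$,

$$\xi'(0)=\Theta(q)/2,\qquad 1-|\theta|/\pi\le\xi'(\theta)/\xi'(0)\le1 .\tag{4.2}$$

**Theorem 4.1.** *If $m\to\infty$ and $m=O(\log n)$, the infimum of $R(T_L)$ over all $L$ with at most $2m-2$ sign changes is asymptotic to $r_{n,m}$.*

**Proof:** By Theorem 3.3 only an example is needed. Take $q=q_0$. Let $L$ vanish outside $(-\xi(\pi),\xi(\pi))$, and define it inside by

$$L(\xi(\theta))\,\xi'(\theta)=D(\theta)=\frac{\sin m\theta\,\cot(\theta/2)}{2\pi}=\frac1{2\pi}\Big(1+2\sum_{l=1}^{m-1}\cos l\theta+\cos m\theta\Big).$$

It has $2m-2$ sign changes. Applying (4.1) to the even part of $f$ shows that the squared bias is $O(q_0^{2m})=o(r_{n,m})$.

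Further, $\int_{-\pi}^\pi D^2\le m/\pi$ and $|D(\theta)|\le C(\pi-|\theta|)\min(m,|\theta|^{-1})$. By (4.2),

$$\int L^2\le\frac2{\Theta(q_0)}\int_{-\pi}^\pi D(\theta)^2\Big(1+\frac{|\theta|}{\pi-|\theta|}\Big)d\theta\le\frac{2m+O(\log m)}{\pi\Theta(q_0)}.$$

So the variance is at most $\{1+o(1)\}r_{n,m}$. ∎

This $L$ need not be a combination of dilates of a prescribed kernel. The next result shows that such combinations do equally well when $m$ is of order $\log n$.

**Theorem 4.2.** *Let $K$ be of type (i) and let $m/\log n\to\lambda\in(0,\infty]$. There are linear jackknife estimates $f_J$ with $m$ bandwidths such that $R(f_J)\le\{1+o(1)\}r_n/e(\lambda)$.*

**Proof:** Suppose first that $\lambda<\infty$. Fix $0<\eta<1/4$, and put

$$N=\lfloor(1-\eta)m\rfloor,\qquad q=\exp[-1/\{2\lambda(1-2\eta)\}].$$

Then $q^N=o(n^{-1/2})$. We write a smoothed sinc kernel as a signed mixture of the $K_s$, and then discretize the mixture.

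*The mixture.* Let $\Lambda$ have a smooth even Fourier transform $\hat\Lambda(t)=\int\Lambda(x)e^{-itx}dx$ with values in $[0,1]$, equal to 1 for $|t|\le1$ and to 0 for $|t|\ge1+\eta$. Then $\int\Lambda^2\le(1+\eta)/\pi$. With $b_i=1+ai$, define the even Schwartz function $\Xi$ by

$$\hat\Xi=\prod_{i=0}^p\Big(1+\frac t{b_i}\frac d{dt}\Big)\hat\Lambda .$$

Again $\hat\Xi=1$ for $|t|\le1$ and $\hat\Xi=0$ for $|t|\ge1+\eta$.

A beta integral gives $\int|x|^lK(x)dx=\prod_ib_i/(b_i+l)$. Under $K$, therefore, $|x|$ is distributed as a product of independent variables with densities $b_is^{b_i-1}$ on $(0,1)$. For smooth $\varphi$,

$$\int_0^1b_is^{b_i-1}\{\varphi(st)+st\varphi'(st)/b_i\}\,ds=\varphi(t).$$

Applying this $p+1$ times gives $\int K(x)\hat\Xi(xt)dx=\hat\Lambda(t)$. Equivalently,

$$\Lambda=2\int_0^\infty\Xi(s)K_s\,ds.\tag{4.3}$$

The integral converges in $L^2$, since $s\mapsto K_s$ is continuous into $L^2$ and $\|K_s\|_2=s^{-1/2}\|K\|_2$.

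*The quadrature.* The nodes must be much denser near 0 than elsewhere. We obtain them from a measure of the kind introduced by Clark (1972). Put $m'=\lfloor m^{3/4}\rfloor$, $\varrho=1-m^{-1/2}$, and

$$\mathcal B(z)=z^{2m-m'}\Big(\frac{z-\varrho}{1-\varrho z}\Big)^{m'},\qquad\mathcal B(e^{i\theta})=e^{i\phi(\theta)},\qquad\phi(0)=0 .$$

Then $\phi$ is odd, $\phi(\pi)=2m\pi$, and

$$\phi'(\theta)=2m-m'+m'\frac{1-\varrho^2}{1-2\varrho\cos\theta+\varrho^2}.$$

For $j=1,\dots,m$ define $\theta_j\in(0,\pi)$ by $\phi(\theta_j)=(2j-1)\pi$, and let $w_j=2\pi/\phi'(\theta_j)$. Comparing residues and the values at $0$ and $\infty$ gives

$$\frac{1-\mathcal B(z)}{1+\mathcal B(z)}=\sum_{j,\pm}\frac{w_j}{2\pi}\,\frac{e^{\pm i\theta_j}+z}{e^{\pm i\theta_j}-z}.$$

The left side is $1+O(z^{2m-m'})$ near 0. Comparing Taylor coefficients shows that the rule with nodes $\pm\theta_j$ and weights $w_j$ integrates exactly, over $[-\pi,\pi]$, every trigonometric polynomial of degree less than $2m-m'$.

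*The estimate.* By Poisson summation, let

$$P(\theta)=\frac1{2\pi}\sum_l\hat\Xi(l/N)e^{il\theta}=N\sum_l\Xi\{N(\theta+2\pi l)\}.$$

Take

$$h_j=\xi(\theta_j),\qquad c_j=2w_jP(\theta_j),\qquad f_J=\sum_{j=1}^mc_jf_{nh_j}.\tag{4.4}$$

Put $s_j=N\theta_j$. On $[0,\pi]$ the function $\phi'$ decreases and is at least $m$. Hence the disjoint intervals $[\theta_j,\phi^{-1}(2j\pi)]$ have lengths between $w_j/2$ and $\pi/m$. The sum of $Nw_j$ over those $s_j$ which lie in any unit interval is therefore at most $2(1+\pi)$. Also $|P(\theta_j)|\le CN(1+s_j)^{-2}$. It follows that

$$\sum_{s_j\ge A}|c_j|\le C/(1+A)\qquad(A\ge0).\tag{4.5}$$

*Bias.* The function $g(h)=\int K(x)f(hx)dx$ is even and belongs to $\mathcal H$, with $\|g\|_S\le M$. It satisfies $g(0)=f(0)$ and $g(h)=Ef_{nh}$ for $h>0$. For large $n$ we have $(2+\eta)N<2m-m'$, so

$$\sum_jc_j\cos l\theta_j=\int_{-\pi}^\pi P(\theta)\cos l\theta\,d\theta=1\qquad(0\le l\le N).$$

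By (4.1) and (4.5), the bias is $O(q^N)=o(n^{-1/2})$, uniformly on $\mathcal A$.

*Variance.* Let $L=\sum_jc_jK_{h_j}$ and $\beta=\xi'(0)/N$. Then $\beta L(\beta\,\cdot)=\sum_jc_jK_{h_j/\beta}$, and $s_j/2\le h_j/\beta\le s_j$ by (4.2).

Fix $A>1$. On $[0,A/N]$ we have $\phi'\sim\phi'(0)\asymp m^{5/4}$. Put $\delta=2\pi N/\phi'(0)$, which tends to 0. Uniformly for $s_j\le A$,

$$s_j\sim(j-\tfrac12)\delta,\qquad h_j/\beta\sim s_j,\qquad c_j=2\delta\{\Xi(s_j)+o(1)\}.$$

The terms with $1/A\le s_j\le A$ therefore converge in $L^2$, as Riemann sums, to the corresponding part of (4.3). The terms with $s_j<1/A$ have total norm $O(A^{-1/2})$, and so do those with $s_j>A$, by (4.5). Letting $A\to\infty$, we get $\beta L(\beta\,\cdot)\to\Lambda$ in $L^2$. Thus

$$\int L^2\sim\beta^{-1}\int\Lambda^2\le\frac{2m}{\pi\Theta(q)},\qquad\limsup\frac{R(f_J)}{r_n}\le\frac{2\pi\lambda}{\Theta(q)} .$$

The last quantity tends to $1/e(\lambda)$ as $\eta\to0$, and a diagonal choice of $\eta$ finishes the case $\lambda<\infty$. If $\lambda=\infty$, use only $\lfloor\lambda'\log n\rfloor$ bandwidths and let $\lambda'\to\infty$ sufficiently slowly. ∎

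## 5. Lower Bounds for Nonlinear Jackknife Estimates

An arbitrary $\Psi$ in (2.1) might exploit the fine structure of the joint distribution of the kernel estimates. That distribution need not be close to normal, because bandwidths may nearly coincide or may capture very few observations. The next lemma shows, uniformly in the bandwidths, that a perturbation which leaves the means unchanged has little effect.

Let $K$ be of type (i) and fix $0<\eta<1/4$. Write $A\lesssim A'$ if $A\le(\log n)^CA'$ for large $n$. Divide $[0,\log n]$ into $O(\log n)$ intervals, called *cells*. A cell is *short* if its length is less than $n^{-1+\eta}$, and *long* otherwise.

Let $V$ be the space of splines of degree $p$ in the variable $y^a$ on these cells. Its members are polynomials in $y^a$ of degree at most $p$ on each cell, with $p-1$ continuous derivatives in $y^a$ at the division points. For $p=0$ they are step functions.

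**Lemma 5.1.** *Let $Y_1,\dots,Y_N$, where $n/2\le N\le n$, be independent with a density $\rho$ on $[0,\log n]$ such that $1\lesssim\inf\rho$. Let $u\in L^2(\rho)$ be orthogonal to $V$, vanish on short cells, and satisfy $\int_J|u|\rho\le\sigma|J|$ for every cell $J$. If $\Psi$ is a measurable function of the sums $\sum_iv(Y_i)$, $v\in V$, and $|\Psi|\le1$, then*

$$\Big|E\,\Psi\sum_iu(Y_i)\Big|\lesssim\sigma,$$

*uniformly in the cells and in $\Psi$.*

**Proof:** If $p=0$, the sum $\sum_iu(Y_i)$ has conditional mean zero given the cell counts, and the left side vanishes. Let $p\ge1$. We split off a smooth component of the distribution and integrate by parts, a device used for central limit theorems by Bally and Caramellino (2016). The facts about B-splines used below are in de Boor (2001, Chapter IX).

*Step 1. A basis.* Let $B_j$ be the B-splines of degree $p-1$ in $y^a$, normalized to sum to one, with the end knots repeated $p$ times. The support $I_j$ of $B_j$, in the variable $y$, consists of at most $p$ consecutive cells. For an interval $I=[s,t]$ put $\Delta(I)=t^a-s^a$, so that

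$$t^{a-1}|I|\le\Delta(I)\le at^{a-1}|I|.\tag{5.1}$$

The constant 1 and the functions $v_j(y)=\Delta(I_j)^{-1}\int_0^{y^a}B_j$ form a basis of $V$, and $0\le v_j'\le a/|I_j|$. Write $\mathbf v=(v_j)$ and regard $\Psi$ as a function of $\sum_i\mathbf v(Y_i)$.

Let $Q(y)=\int_0^yu\rho$. Orthogonality gives $Q(\log n)=0$ and $\int Qv_j'=0$. So $Q$ has a zero in each $I_j$, and $|Q|\le\sigma|I_j|$ there. Call $j$ *good* if $I_j$ contains a long cell. If $j$ is not good, both $u$ and $Q$ vanish on $I_j$. The functions $\zeta_j=Qv_j'/\rho$ satisfy

$$E\zeta_j(Y_1)=0,\qquad E\zeta_j(Y_1)^2\lesssim\sigma^2|I_j|.\tag{5.2}$$

*Step 2. Local coordinates.* On a cell $J=[s,t]$ put $z=(y^a-s^a)/\Delta(J)$. On $J$ we then have

$$\mathbf v(y)=\mathbf v(s)+A_J(z,z^2,\dots,z^p)^{\mathsf T}$$

for a matrix $A_J$. Let $j$ be good and let $J$ be the longest cell of $I_j$. Then $|I_j|\le p|J|$, and the right endpoint of $I_j$ is at most $pt$. By (5.1), $\Delta(I_j)\le ap^a\Delta(J)$.

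We claim that $A_J\tau$ is the $j$th unit vector for some $\tau\in\mathbb R^p$ with $|\tau|\le C$. Regard $z^l$ as a member of $V$, and let $\tau_l$ be its coefficient of $v_j$. The B-splines which do not vanish on $J$ are linearly independent on $J$. So the coefficient of $v_j$ in any member of $V$ is determined by its restriction to $J$, and $(A_J\tau)_i=\delta_{ij}$.

By Marsden's identity, the coefficient of $B_j$ in $z^{l-1}$ is an average of products of $l-1$ values of $z$ at knots in $I_j$. Hence $|\tau_l|\le l\{\Delta(I_j)/\Delta(J)\}^l\le C$, as claimed.

*Step 3. Smoothing by half of the sample.* By (5.1), $dy/dz\ge|J|/a$ on $J$. So the law of $Y_i$ is a mixture in which, for each cell $J$, with probability $|J|\inf\rho/a$ the observation is labelled $J$ and has $z$ uniform on $(0,1)$. With the remaining probability it is unlabelled.

The Jacobian of the first $p$ power sums of $p$ variables is a nonzero multiple of the Vandermonde determinant. Therefore, for uniform $z$, the law of the sum of $p$ independent copies of $(z,\dots,z^p)$ dominates $c\varphi$. Here $\varphi$ is a fixed smooth, compactly supported density on $\mathbb R^p$ with finite Fisher information. The score of the convolution $\varphi^{*l}$ is the conditional expectation of an average of $l$ independent scores, so

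$$\|\nabla\varphi^{*l}\|_1\le Cl^{-1/2}.$$

Let $N'=\lfloor N/2\rfloor$. Among the $Y_i$ with $i>N'$, group those labelled $J$ into blocks of $p$. By the domination above, we may independently mark each block with probability $c$, in such a way that the power sums of a marked block have density $\varphi$. Let $l_J$ be the number of marked blocks. By the Chernoff bound there is an event $\mathcal E$, determined by the labels and marks, with $P(\mathcal E^c)\le\exp(-n^{\eta/2})$, on which $n|J|\lesssim l_J$ for all long cells.

Given the labels and marks, $\sum_{i>N'}\mathbf v(Y_i)$ is the sum of $\sum_{J\text{ long}}A_JZ_J$ and an independent vector, where the $Z_J$ are independent with laws $\varphi^{*l_J}$. Define

$$\Psi_1(x)=E\Big[\Psi\Big(x+\sum_{i>N'}\mathbf v(Y_i)\Big)1_{\mathcal E}\Big].$$

By Step 2, a shift of the good coordinates of $x$ can be absorbed by shifting the $Z_J$. So $\Psi_1$ is continuously differentiable in those coordinates, and

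$$|\partial_j\Psi_1|\lesssim(n|I_j|)^{-1/2}\qquad(j\text{ good}).\tag{5.3}$$

*Step 4. Integration by parts.* Put $\Sigma=\sum_{i\le N'}\mathbf v(Y_i)$. By symmetry and the bound on $P(\mathcal E^c)$,

$$E\,\Psi\sum_iu(Y_i)=N\,E\{\Psi_1(\Sigma)u(Y_1)\}+o(\sigma).$$

Remove from $[0,\log n]$ the supports $I_j$ for which $j$ is not good. On each remaining interval only good coordinates of $\mathbf v$ vary, and $Q$ vanishes at the endpoints. Integrating by parts in $Y_1$ on these intervals, and using symmetry again, we obtain

$$E\{\Psi_1(\Sigma)u(Y_1)\}=-\sum_{j\text{ good}}E\Big\{\partial_j\Psi_1(\Sigma)\,\frac1{N'}\sum_{i\le N'}\zeta_j(Y_i)\Big\}.$$

By (5.2) and (5.3), each of the $O(\log n)$ terms has modulus $\lesssim\sigma/n$. ∎

We now come to the main theorem. Let $R_{n,m}$ be the infimum of $R(T)$ over all estimates (2.1), that is, over all $\Psi$ and all $h_1,\dots,h_m$.

**Theorem 5.2.** *Let $K$ be of type (i) and let $m/\log n\to\lambda\in[0,\infty]$. Then*

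$$\lim_{n\to\infty}\frac{r_n}{R_{n,m}}=\prod_{j=1}^\infty\tanh^2(\pi^2j\lambda).$$

*The limit is unchanged if only linear jackknife estimates are allowed.*

**Proof:** By Theorem 4.2, it suffices to bound the risk of an arbitrary sequence $T$ of estimates (2.1) from below. Suppose first that $0<\lambda<\infty$. Take $f_0,\chi$ from Lemma 3.2, and write $\|\cdot\|_0$ for the norm of $L^2(f_0)$.

Divide $[0,\log n]$ into cells at the bandwidths of $T$. Let $\Omega$ be the set of $x$ for which $|x|$ lies in a long cell, and let

$$\mathcal V=\{v(|x|)1_\Omega(x):v\in V\}.$$

By Rolle's theorem each $v\in V$ has at most $m+p$ sign changes. So members of $\mathcal V$ have at most $d-2$, where $d=2m+2p+2$. Put

$$\varepsilon=n^{-1/2+\eta},\qquad q=\exp\Big(-\frac{1-4\eta}{2\lambda}\Big),\qquad D_n=(1-2\eta)f^*\frac{2m}{\pi\Theta(q)}\asymp\log n .$$

Then $d^{C_0}\varepsilon\le q^{d/2}$ for large $n$.

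*Step 1. A least favorable direction.* We use the duality between linear estimates and one-dimensional subfamilies, as in Donoho and Liu (1991). Let $\Pi$ be the projection onto $\mathcal V$ in $L^2(f_0)$. Suppose that

$$|g(0)|\le\varepsilon\|g\|_S+D_n^{1/2}\|\Pi(\chi g/f_0)\|_0\qquad\text{for all }g\in\mathcal H .$$

The Hahn–Banach theorem, applied in $\mathcal H\times\mathcal V$, then gives $L\in\mathcal V$ with $\|L\|_0^2\le D_n$ such that $L\chi$ satisfies (3.1). But Theorem 3.1 and Lemma 3.2 give $\|L\|_0^2\ge(1-\eta)f^*d/\{\pi\Theta(q)\}>D_n$, a contradiction. Hence there is $g\in\mathcal H$ with

$$g(0)=1,\qquad\|g\|_S\le n^{1/2-\eta},\qquad\Big|\int L\chi g\Big|\le D_n^{-1/2}\|L\|_0\quad(L\in\mathcal V).\tag{5.4}$$

Replacing $g$ by its even part, we may assume that it is even.

The short cells have total length $O(n^{-1+\eta}\log n)$, and $\chi$ has Gaussian tails. Therefore

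$$\int_{\Omega^c}|\chi g|=O(n^{-1/2}\log n),\qquad\int_{\Omega^c}\frac{\chi^2g^2}{f_0}=O(n^{-\eta}\log n),\qquad\int_{\Omega^c}f_0\to0.\tag{5.5}$$

Taking $L=1_\Omega$ in (5.4) now gives $\int\chi g=O(D_n^{-1/2})$, so $\dot g(0)\to1$. For $L\in\mathcal V$ and $\mu=\int Lf_0$, we have $|\mu|\le\|L\|_0$, $\|L-\mu1_\Omega\|_0\le\|L\|_0$, and

$$\int L\dot g=\int(L-\mu1_\Omega)\chi g-\mu\int_{\Omega^c}\chi g .$$

Consequently

$$\Big|\int L\dot g\Big|\le\{1+o(1)\}D_n^{-1/2}\|L\|_0\qquad(L\in\mathcal V).\tag{5.6}$$

*Step 2. Decomposition of the score.* Let $f_t=f_0+t\dot g$ for $|t|\le t_n=n^{-1/2}\log n$. By Lemma 3.2, $f_t\in\mathcal A$ for large $n$, and $f_t/f_0\to1$ uniformly. The score $s_t=\dot g/f_t$ is bounded by $Cn^{1/2-\eta}$. Let $\bar s_t$ be its projection onto $\mathcal V$ in $L^2(f_t)$, and put $u_t=s_t1_\Omega-\bar s_t$. All bounds below are uniform in $t$.

Both $s_t$ and $u_t$ have mean zero under $f_t$. By (5.5) and (5.6),

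$$\int(s_t-u_t)^2f_t=\int\bar s_t^2f_t+\int_{\Omega^c}s_t^2f_t\le\frac{1+o(1)}{D_n}.\tag{5.7}$$

On a long cell $J$, the Cauchy–Schwarz inequality gives

$$\int_J|u_t|f_t\le Cn^{1/2-\eta}|J|+C|J|^{1/2}\le Cn^{(1-\eta)/2}|J| .$$

Let $\hat t$ be $\{T-f_0(0)\}/\dot g(0)$, truncated to $[-t_n,t_n]$. Then $E_t(\hat t-t)^2\le\{1+o(1)\}R(T)$.

Condition on the indices and values of the observations with $|X_i|>\log n$. Except with probability $O(e^{-cn})$, at least $n/2$ observations remain. Their absolute values are independent, with a density proportional to $f_t$ and at least $c/\log^2n$ on $[0,\log n]$. Each $K_{h_j}$, restricted to this interval, belongs to $V$. Thus Lemma 5.1 applies to $u_t$ and $(\hat t-t)/(2t_n)$, and gives

$$\Big|E_t(\hat t-t)\sum_iu_t(X_i)\Big|\lesssim t_nn^{(1-\eta)/2}\lesssim n^{-\eta/2}.\tag{5.8}$$

*Step 3. An information inequality.* We modify the proof of the van Trees inequality (Gill and Levit, 1995). Give $t$ the prior density $\varpi(t)=t_n^{-1}\cos^2\{\pi t/(2t_n)\}$ on $[-t_n,t_n]$, whose Fisher information is $\pi^2/t_n^2$. Integration by parts in $t$ yields

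$$1=E\Big[(\hat t-t)\Big\{\sum_is_t(X_i)+\frac{\varpi'(t)}{\varpi(t)}\Big\}\Big].$$

By (5.8), replacing $s_t$ by $s_t-u_t$ changes the right side by $o(1)$. The Cauchy–Schwarz inequality and (5.7) then give

$$1-o(1)\le R(T)\Big(\frac n{D_n}+\frac{\pi^2n}{\log^2n}\Big).$$

Hence $R(T)\ge\{1-o(1)\}D_n/n$, and

$$\liminf\frac{R(T)}{r_n}\ge(1-2\eta)\frac{2\pi\lambda}{\Theta(q)}.$$

As $\eta\to0$ the right side tends to $1/e(\lambda)$, by (2.3).

*The extreme cases.* The case $\lambda=0$ follows because $R_{n,m}$ is nonincreasing in $m$ and $e(0+)=0$.

For $\lambda=\infty$ we verify the known unrestricted bound. Let $T$ be any estimate, and take $g(x)=\sin(\nu x)/(\nu x)$ with $\nu=(1-2\eta)\pi^{-1}\log n$. Then $\|g\|_S\le n^{1/2-\eta}$, and

$$\int\frac{\dot g^2}{f_0}+\Big(\int\chi g\Big)^2=\int\frac{\chi^2g^2}{f_0}\le\frac{\pi}{(1-\eta)f^*\nu}.$$

Step 3 applies with $u_t=0$ and $D_n=(1-\eta)f^*\nu/\pi$. Letting $\eta\to0$ gives $\liminf R(T)/r_n\ge1$. Together with Theorem 4.2, this also shows that the unrestricted minimax risk is asymptotic to $r_n$. ∎

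**Remarks:**

(i) For $\lambda=0.05,\ 0.1,\ 0.2,\ 0.3$, the limiting efficiencies are approximately $0.086,\ 0.523,\ 0.924,\ 0.989$. They do not depend on $\gamma$, on $M$, or on which kernel of type (i) is used.

(ii) The lower bounds rest on the count of sign changes in Section 2, which fails for general nonnegative kernels. For example, two dilates of the Fejér kernel combine to give a de la Vallée Poussin kernel, which changes sign infinitely often.

(iii) We have not determined whether kernels of type (ii) attain (1.1), or whether nonlinear functions of their estimates can exceed it. Bandwidths chosen from the data are not covered.

## References

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.

Belitser, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli* 4, 519–543.

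Butzer, P. L., Nessel, R. J. and Scherer, K. (1967). Trigonometric convolution operators with kernels having alternating signs and their degree of convergence. *Jahresber. Deutsch. Math.-Verein.* 70, 86–99.

Clark, D. N. (1972). One dimensional perturbations of restricted shifts. *J. Analyse Math.* 25, 169–191.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer, New York.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19, 668–701.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press, New York.

Gasser, T., Müller, H.-G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. B* 47, 238–252.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* 5, 357–368.

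Hale, N. and Trefethen, L. N. (2008). New quadrature formulas from conformal maps. *SIAM J. Numer. Anal.* 46, 930–948.

Jones, M. C. and Foster, P. J. (1993). Generalized jackknifing and higher order kernels. *J. Nonparametr. Statist.* 3, 81–94.

Killip, R. and Simon, B. (2003). Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.* 158, 253–321.

Levit, B. (2016). Optimal methods of interpolation in nonparametric regression. *Math. Methods Statist.* 25, 235–261.

Osipenko, K. Yu. (2000). *Optimal Recovery of Analytic Functions*. Nova Science, Huntington, New York.

Rustagi, J. S. and Dynin, S. (n.d.). Bias reduction of kernel density estimates.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72, 420–423.

Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* 8, 1160–1163.

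Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, fourth edition. Cambridge University Press.
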